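\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\newtheorem{example}{\bf Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\cS{\mathcal{S}}
\begin{document}
\title{Sharp condition numbers of Cholesky factors for complex symmetric systems with positive definite real and imaginary parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
Let $W$ and $T$ be real symmetric positive definite matrices of order $n$. The scale-splitting iterations of Hezari et al.\ and of Salkuyeh solve $(W+iT)z=b$ with the Cholesky factors $R_\alpha$ of real matrices $\alpha W+T$, in place of the complex factor $L$ in $W+iT=LL^{\top}$. We determine how far apart these factors can be. If $n$ is even and the one-step iteration has spectral radius $\tan\theta$, then
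\[
\kappa_2(R_\alpha^{-1}L)\le\prod_{l=1}^{n/2}\frac{\sin\frac{(2l-1)\pi+2\theta}{2n}}{\sin\frac{(2l-1)\pi-2\theta}{2n}} .
\]
The product grows like $n^{2\theta/\pi}$, and it is attained for $\alpha=1$ and every $0<\theta<\pi/4$. For $\alpha=1$ the supremum over all $W$ and $T$ is asymptotic to $1.669\ldots\sqrt n$, and symmetric pivoting does not lower it. The same product is the exact bound for the LU factors of matrices of even order with numerical range in the sector $|\arg z|\le\theta<\pi/2$, measured against the Cholesky factor of the positive definite Hermitian part. For this class we also obtain sharp dimension-free bounds in Schatten norms and a sharp converse of Bendixson's inequality. Finally, we show that of the order of $\log n$ real factors are sufficient, and in the worst case necessary, to approximate $L$ to a fixed relative accuracy by a linear combination.

\section{Introduction}\label{SEC1}

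This paper concerns the linear system
\begin{equation}\label{sys}
Az=(W+iT)z=b,\qquad W,T\in\mathbb{R}^{n\times n},
\end{equation}
in which $W$ and $T$ are symmetric positive semidefinite and $W+T$ is positive definite. Implicit time stepping for parabolic equations and frequency analysis of damped structures are typical sources of such systems (see \cite{MHSS}).

Many iterations for \eqref{sys} are designed so that only real positive definite matrices have to be factored. Starting from the HSS method \cite{HSS}, Bai, Benzi and Chen constructed the MHSS and PMHSS methods \cite{MHSS,PMHSS}. Salkuyeh et al.\ applied the GSOR method to the real form of the system \cite{GSOR}. The scale-splitting (SCSP) method of Hezari et al.\ \cite{SCSP} rests on the identity
\begin{equation}\label{split}
(\alpha-i)A=(\alpha W+T)+i(\alpha T-W),\qquad \alpha>0,
\end{equation}
and reads as follows.

\medskip
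\noindent{\bf The SCSP iteration method}: For $k=0,1,2,\ldots$, solve
\[
(\alpha W+T)z^{(k+1)}=i(W-\alpha T)z^{(k)}+(\alpha-i)b .
\]

\noindent Its iteration matrix has spectral radius
\[
\rho_\alpha=\rho\big((\alpha W+T)^{-1}(W-\alpha T)\big),
\]
and $\rho_1\le1$. In \cite{TSCSP}, Salkuyeh alternated the parameters $\alpha$ and $1/\alpha$. He proved that the resulting two-step (TSCSP) method converges for every $\alpha>0$ when $W$ and $T$ are positive definite. It is implemented with the two factors $R_\alpha$ and $R_{1/\alpha}$, where $\alpha W+T=R_\alpha R_\alpha^{\top}$ is the Cholesky factorization.

These methods replace the complex factorization $A=LL^{\top}$ by real factorizations and an iteration. By \eqref{split}, the matrices $A$ and $\alpha W+T$ are equivalent up to constants that do not depend on $n$. We ask whether the same is true of their factors. Is $L$ as well conditioned as a real Cholesky factor? And can the two real factors computed by the TSCSP method, or a few more, be combined into $L$, so that no iteration is needed?

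Gaussian elimination for these matrices has been studied by several authors. Higham \cite{Higham} showed that it is stable without pivoting, and Drury \cite{Drury} proved the bound $2$ for the growth factor. Zhang \cite{Zhang} recently gave sharp refinements in terms of condition numbers. These results bound the entries of the Schur complements. Golub and Van Loan \cite{GVL} and Mathias \cite{Mathias92} estimated the factors of a matrix with positive definite Hermitian part in the Frobenius norm. Estimates of that kind give $\kappa_2(R_\alpha^{-1}L)=O(n)$ for fixed $\rho_\alpha$, and we know of no better general bound. Perturbation bounds for the Cholesky factor in the spectral norm, which contain a factor $\log n$, were given in \cite{DOV,EM}.

We find the exact worst case for every even $n$, and its asymptotic value for all $n$. The exponent of $n$ is determined by the convergence factor of the SCSP method: it is $(2/\pi)\arctan\rho_\alpha$. When $\rho_1<1$, our extremal matrices are ones that the TSCSP method solves in a single iteration. The theorem is proved for every matrix with positive definite Hermitian part. We then use both its upper and its lower bound to answer the second question: the number of real factors needed in a linear combination is of the order of $\log n$.

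Three ideas come from earlier work. Mathias \cite{Mathias93} used twisted circulants to compute the norm of the Hadamard multiplier $(\operatorname{sign}(k-j))$. We use the same symmetry, and his constant is the derivative of ours at $\theta=0$. The exponent is suggested by Zygmund's theorem on the conjugate of a bounded function \cite[Ch.~VII]{Zygmund} and by the factorization of Toeplitz symbols with jumps \cite{BS}. The Schatten norm bound, which is a matrix form of Zygmund's theorem, uses the tracial joint spectral measure of Hein\"avaara \cite{Hein}. We also mention that Davies and Simon \cite{DS} solved a related extremal problem for resolvents of contractions, and that interpolation of real Cholesky factors in a real parameter was proposed in \cite{KGH}.

We write $B^{\top}$ for the transpose and $B^*$ for the conjugate transpose, and we put $\re B=(B+B^*)/2$ and $\im B=(B-B^*)/(2i)$. The symbols $\|\cdot\|$, $\kappa_2$ and $s_j$ denote the spectral norm, the spectral condition number and the singular values. For Hermitian matrices, $P\preceq Q$ means that $Q-P$ is positive semidefinite.

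Section \ref{SEC2} reduces the problem to triangular matrices, and Section \ref{SEC3} solves the reduced problem. The bounds for the factors are proved in Section \ref{SEC4}, and combinations of real factors are treated in Section \ref{SEC5}. Section \ref{SEC6} gives examples and Section \ref{SEC7} concludes.

\section{The complex Cholesky factorization}\label{SEC2}

Fix $0<\theta<\pi/2$. Let $\cS_n(\theta)$ be the set of $B\in\mathbb{C}^{n\times n}$ such that $\re B$ is positive definite and $\pm\im B\preceq\tan\theta\,\re B$. The last two inequalities say that the numerical range lies in the sector $|\arg z|\le\theta$. They can also be written as
\begin{equation}\label{sector}
\re\big(e^{\pm i(\pi/2-\theta)}B\big)\succeq0 .
\end{equation}
By \eqref{split}, we have $(\alpha-i)A\in\cS_n(\theta)$ if and only if $\rho_\alpha\le\tan\theta$.

The set $\cS_n(\theta)$ is invariant under $B\mapsto B^*$ and under congruence $B\mapsto YBY^*$ with $Y$ nonsingular. Since $B^{-1}=B^{-1}B^*B^{-*}$, it is also invariant under inversion. Writing $B=P^{1/2}(I+iS)P^{1/2}$, where $P=\re B$, $S=S^*$ and $\|S\|\le\tan\theta$, we get the known inequality
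\begin{equation}\label{inverse}
\re(B^{-1})=P^{-1/2}(I+S^2)^{-1}P^{-1/2}\succeq\cos^2\theta\,(\re B)^{-1}.
\end{equation}

Let $B\in\cS_n(\theta)$. All pivots of $B$ have positive real part. Hence there is a unique factorization $B=LU$, with $L$ lower and $U$ upper triangular, such that $l_{jj}=u_{jj}$ and $\re l_{jj}>0$ for all $j$. If $B=B^{\top}$, then $U=L^{\top}$. Let $\re B=RR^*$ be the Cholesky factorization, and put
\begin{equation}\label{XG}
X=\sqrt{\cos\theta}\;R^{-1}L,\qquad G=L^{-1}BL^{-*}=UL^{-*}.
\end{equation}
The matrices $G$ and $G^{-1}$ belong to $\cS_n(\theta)$. They are upper triangular, and their diagonal entries have modulus one. From \eqref{XG} and \eqref{inverse},
\begin{equation}\label{reduce}
(X^*X)^{-1}=\frac{\re G}{\cos\theta},\qquad X^*X\preceq\frac{\re(G^{-1})}{\cos\theta}.
\end{equation}
So we have to bound the Hermitian part of a triangular matrix in $\cS_n(\theta)$ by its diagonal. Bounds for $U^*$ follow from those for $L$ on replacing $B$ by $B^*$.

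For $m\ge1$ and $|\sigma|<\pi/2$ define
\begin{equation}\label{Lam}
\Lambda_m(\sigma)=2^{m-1}\prod_{l=1}^{\lfloor m/2\rfloor}\sin^2\frac{(2l-1)\pi+2\sigma}{2m},
\qquad K_m(\theta)=\frac{\Lambda_m(\theta)}{\cos\theta}.
\end{equation}

\begin{lem}\label{LemK}
If $m$ is even, then
\[
K_m(\theta)=\prod_{l=1}^{m/2}\frac{\sin\frac{(2l-1)\pi+2\theta}{2m}}{\sin\frac{(2l-1)\pi-2\theta}{2m}} .
\]
For fixed $\theta$ and $m\to\infty$ through all integers,
\begin{equation}\label{asym}
K_m(\theta)\sim\frac{\Gamma(\frac12-\frac\theta\pi)}{\Gamma(\frac12+\frac\theta\pi)}\Big(\frac m\pi\Big)^{2\theta/\pi}.
\end{equation}
\end{lem}
\begin{proof}
The multiple-angle formula for the sine gives
\[
2^{m-1}\prod_{l=1}^{m}\sin\frac{(2l-1)\pi+2\theta}{2m}=\cos\theta .
\]
Replacing $l$ by $m+1-l$ in a factor has the same effect as replacing $\theta$ by $-\theta$. This proves the first formula and also shows that $\Lambda_m(0)=1$.

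Now put $a=\theta/\pi$, $r=\lfloor m/2\rfloor$ and $\phi(x)=\log(\sin x/x)$. Dividing by $\Lambda_m(0)$, we obtain
\[
\Lambda_m(\theta)^{1/2}=\prod_{l=1}^r\frac{l-\frac12+a}{l-\frac12}\cdot
\exp\sum_{l=1}^r\Big[\phi\Big(\frac{\pi(l-\frac12+a)}{m}\Big)-\phi\Big(\frac{\pi(l-\frac12)}{m}\Big)\Big].
\]
The product is asymptotic to $r^a\sqrt\pi/\Gamma(\frac12+a)$. The sum tends to $a\int_0^{\pi/2}\phi'(x)\,dx=a\log(2/\pi)$. Since $\Gamma(\frac12+a)\Gamma(\frac12-a)=\pi/\cos\theta$, Eq.\ \eqref{asym} follows.
\end{proof}

\section{An inequality for triangular matrices}\label{SEC3}

In this section $m\ge2$, $r=\lfloor m/2\rfloor$ and $\sigma\in\{\theta,-\theta\}$. We set
\[
\beta=\frac\pi2-\sigma,\qquad x_l=\frac{(2l-1)\pi+2\sigma}{m}\quad(l\in\mathbb{Z}).
\]
Then $0<x_1<\cdots<x_r<\pi$, and
\begin{equation}\label{phase}
\beta+\frac{m x_l}{2}=l\pi .
\end{equation}
The proof of the inequality rests on a quadrature rule with positive weights at these nodes.

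\begin{lem}\label{LemQ}
There are $w_1,\ldots,w_r>0$ such that
\[
1+\sum_{l=1}^r w_l\cos(\beta+dx_l)=
\begin{cases}\Lambda_m(\sigma),&d=0,\\ 0,&d=1,\ldots,m-1.\end{cases}
\]
\end{lem}
\begin{proof}
Let $\chi(x)=1$ if $m$ is even and $\chi(x)=\cos(x/2)$ if $m$ is odd. Then
\[
\cos\big((d-\tfrac m2)x\big)=\chi(x)\,q_d(\cos x),
\]
where $q_d$ is a Chebyshev polynomial of the first or third kind and $q_d(1)=1$. For $1\le d\le m-1$ its degree is less than $r$. The polynomial $q_0$ has degree $r$ and leading coefficient $2^{m-1-r}$.

Put $\xi_0=1$ and $\xi_l=\cos x_l$ for $1\le l\le r$. The divided difference at these points is
\[
q[\xi_0,\ldots,\xi_r]=\sum_{l=0}^r a_lq(\xi_l),\qquad a_l=\prod_{k\ne l}(\xi_l-\xi_k)^{-1}.
\]
As the points decrease, $a_l$ has the sign $(-1)^l$. Define $w_l=|a_l|/(a_0\chi(x_l))>0$. By \eqref{phase}, $\cos(\beta+dx_l)=(-1)^l\chi(x_l)q_d(\xi_l)$, and so
\[
1+\sum_{l=1}^r w_l\cos(\beta+dx_l)=\frac{q_d[\xi_0,\ldots,\xi_r]}{a_0}.
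\]
This vanishes for $1\le d\le m-1$. For $d=0$ it equals $2^{m-1-r}\prod_{l=1}^r(1-\cos x_l)=\Lambda_m(\sigma)$.
\end{proof}

Let $J$ denote the square matrix with ones on the first superdiagonal and zeros elsewhere.

\begin{thm}\label{ThmH}
(a) Let $G$ be a block upper triangular matrix with $m$ square diagonal blocks, and let $D$ be its block diagonal part. If $G$ satisfies \eqref{sector}, then
\begin{equation}\label{harnack}
\Lambda_m(-\theta)\,\re D\preceq\re G\preceq\Lambda_m(\theta)\,\re D .
\end{equation}
(b) Both constants are best possible. For $\sigma=\pm\theta$ let
\begin{equation}\label{gpoly}
g(z)=(1+z)^{m-2r}\prod_{l=1}^r\big(1-2z\cos x_l+z^2\big).
\end{equation}
Then the $m\times m$ matrix $g(J)$ has unit diagonal and belongs to $\cS_m(\theta)$, and $\Lambda_m(\sigma)$ is an eigenvalue of $\re g(J)$.
\end{thm}
\begin{proof}
Put $N_\pm=\re(e^{\pm i\beta}G)$. Condition \eqref{sector} is equivalent to $N_\pm\succeq0$ if $\sigma=\theta$, and to $N_\pm\preceq0$ if $\sigma=-\theta$.

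(a) Let $\Omega_l=\diag(e^{ix_l}I,e^{2ix_l}I,\ldots,e^{mix_l}I)$, partitioned like $G$, and let
\[
Y_l=\tfrac12\big(\Omega_l^*N_+\Omega_l+\Omega_lN_-\Omega_l^*\big).
\]
For $j<k$ the $(j,k)$ block of $N_\pm$ is $e^{\pm i\beta}(\re G)_{jk}$, and $N_++N_-=2\cos\beta\,\re G$. Therefore
\[
(Y_l)_{jk}=\cos\big(\beta+(k-j)x_l\big)\,(\re G)_{jk}\qquad(j\le k).
\]
All these matrices are Hermitian, so Lemma \ref{LemQ} gives
\[
\sum_{l=1}^r w_lY_l=\Lambda_m(\sigma)\,\re D-\re G .
\]
The left side is positive semidefinite for $\sigma=\theta$ and negative semidefinite for $\sigma=-\theta$. This proves \eqref{harnack}.

(b) Write $g(z)=\sum_{d=0}^m g_dz^d$ and $G=g(J)$. The coefficients are real, $g_0=g_m=1$ and $g_d=g_{m-d}$. Hence $\re G$ is the circulant with first row $(1,g_1/2,\ldots,g_{m-1}/2)$. Its row sums equal $g(1)/2=\Lambda_m(\sigma)$, which is therefore an eigenvalue.

It remains to check that $G\in\cS_m(\theta)$. Let $z=e^{ix_l}$, so that $z^m=e^{-2i\beta}$, and let $v=(z,z^2,\ldots,z^m)^{\top}$. The matrix $N_+$ has diagonal entries $\cos\beta$. Its $(j,k)$ entry is $e^{i\beta}g_{k-j}/2$ for $k>j$ and $e^{-i\beta}g_{m+k-j}/2$ for $k<j$. Since $e^{-i\beta}z^k=e^{i\beta}z^{k+m}$, the vector $v$ is an eigenvector of $N_+$ with eigenvalue
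\[
\cos\beta+\tfrac12e^{i\beta}\sum_{d=1}^{m-1}g_dz^d=\tfrac12e^{i\beta}g(z)=(-1)^l\Psi(x_l),
\]
where
\[
\Psi(x)=\tfrac12e^{-imx/2}g(e^{ix})=\tfrac12\Big(2\cos\frac x2\Big)^{m-2r}\prod_{j=1}^r(2\cos x-2\cos x_j).
\]
The indices $l=r+1-m,\ldots,r$ give $m$ distinct values of $z$, and hence all eigenvalues of $N_+$. Those with $1\le l\le r$ are zero. Since $\Psi$ is even, the others are
\[
(-1)^{k-1}\Psi(y_k),\qquad y_k=-x_{1-k}=\frac{(2k-1)\pi-2\sigma}{m},\quad 1\le k\le m-r .
\]

We have $\Psi(0)>0$. The zeros of $\Psi$ in $(0,2\pi)$ are simple. They are $x_j$ and $2\pi-x_j$ for $1\le j\le r$, together with $\pi$ when $m$ is odd. If $\sigma=\theta$, then $x_{k-1}<y_k<x_k$ and $0<y_k<\pi$, so exactly $k-1$ zeros lie in $(0,y_k)$. If $\sigma=-\theta$ and $k\le r$, then $x_k<y_k<x_{k+1}$ and $y_k<\pi$. If $\sigma=-\theta$, $m$ is odd and $k=r+1$, then $\pi<y_k<2\pi-x_r$. In the last two cases exactly $k$ zeros lie in $(0,y_k)$.

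Thus every nonzero eigenvalue of $N_+$ has the sign of $\sigma$. The same holds for $N_-=\overline{N_+}$, so $G$ satisfies \eqref{sector}. By part (a), $\re G\succeq\Lambda_m(-\theta)I$ is positive definite.
\end{proof}

For $m=1$ the theorem is trivial, since $\Lambda_1=1$. Bendixson's inequality places the real parts of the eigenvalues of a matrix between the extreme eigenvalues of its Hermitian part. Theorem \ref{ThmH} gives the following converse.

\begin{cor}\label{CorB}
Let $B\in\cS_n(\theta)$ have eigenvalues $\lambda_j$ with $\re\lambda_1\le\cdots\le\re\lambda_n$, and let $\eta_1\le\cdots\le\eta_n$ be the eigenvalues of $\re B$. Then
\[
\Lambda_n(-\theta)\le\frac{\eta_j}{\re\lambda_j}\le\Lambda_n(\theta),\qquad j=1,\ldots,n .
\]
For every $n$, the lower bound with $j=1$ and the upper bound with $j=n$ are each attained by a complex symmetric matrix.
\end{cor}
\begin{proof}
Apply \eqref{harnack} to a Schur form of $B$ and use the monotonicity of eigenvalues. The bounds are attained by the Toeplitz matrices $G=g(J)$. If $E$ is the reversal matrix, then $G^{\top}=EGE$. The matrix $Q=(I+iE)/\sqrt2$ is unitary and symmetric, and $QE=iQ^*$. Hence $Q^*GQ$ is symmetric.
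\end{proof}

\section{Conditioning of the triangular factors}\label{SEC4}

We first show how a triangular Toeplitz matrix gives rise to a complex symmetric example.

\begin{lem}\label{LemS}
Let $g$ be a real power series with $g(0)=1$ and $g(z)g(-z)=1+O(z^n)$, and suppose that $g(J)\in\cS_n(\theta)$. Then there is a real symmetric $S$ such that $B=I+iS\in\cS_n(\theta)$ and the matrix $G$ in \eqref{XG} is unitarily similar to $g(J)$.
\end{lem}
\begin{proof}
The matrix $g(iJ)$ is similar to $g(J)$ through $\diag(i,i^2,\ldots,i^n)$. Its complex conjugate is $g(-iJ)=g(iJ)^{-1}$. Its principal square root $U_0$ is therefore unit upper triangular and satisfies $\overline{U_0}=U_0^{-1}$. Put $L_0=U_0^{\top}$ and $B_0=L_0L_0^{\top}$. Then
\[
L_0^{-1}B_0L_0^{-*}=U_0\overline{U_0}^{\,-1}=g(iJ),
\]
so $B_0\in\cS_n(\theta)$. Since $B_0$ is symmetric, $\re B_0$ and its Cholesky factor $R_0$ are real. The matrix $B=R_0^{-1}B_0R_0^{-\top}$ is symmetric with $\re B=I$. Its factor is $R_0^{-1}L_0$, and its matrix $G$ is $g(iJ)$.
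\end{proof}

The next theorem is the main result.

\begin{thm}\label{ThmM}
(a) Let $B=LU\in\cS_n(\theta)$ and $\re B=RR^*$, and let $X=\sqrt{\cos\theta}\,R^{-1}L$. Then
\begin{equation}\label{main}
\|X\|^2\le K_n(\theta),\qquad\|X^{-1}\|^2\le K_n(\theta),\qquad\kappa_2(R^{-1}L)\le K_n(\theta).
\end{equation}
(b) If $n$ is even, all three bounds are attained by one matrix $B=I+iS$, where $S$ is real symmetric and $S^2=\tan^2\theta\,I$.\\
(c) If $n$ is even and $\varepsilon>0$, there is a complex symmetric $B\in\cS_n(\theta)$ such that, for every permutation matrix $\Pi$, the factors of $\Pi^{\top}B\Pi$ satisfy $\kappa_2(R^{-1}L)>K_n(\theta)-\varepsilon$.
\end{thm}
\begin{proof}
(a) The diagonal entries of $G$ and $G^{-1}$ have real part at most one. By Theorem \ref{ThmH}(a), both $\re G$ and $\re(G^{-1})$ are bounded above by $\Lambda_n(\theta)I$. The first two inequalities now follow from \eqref{reduce}, and they imply the third.

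(b) Take $m=n$ and $\sigma=\theta$ in \eqref{gpoly}. Since $x_{l+r}=x_l+\pi$, the zeros of the monic polynomial $g(z)g(-z)$ are $e^{\pm ix_l}$, $1\le l\le n$. Hence
\[
g(z)g(-z)=(z^n-e^{-2i\beta})(z^n-e^{2i\beta})=1-2z^n\cos2\beta+z^{2n},
\]
and Lemma \ref{LemS} provides a matrix $B=I+iS$. The circulant $\re g(J)$ has the eigenvalues $g(1)/2=\Lambda_n(\theta)$ and $g(-1)/2$. Their product is $(1-\cos2\beta)/2=\cos^2\theta$. By \eqref{reduce}, both $K_n(\theta)$ and $1/K_n(\theta)$ are eigenvalues of $X^*X$, so equality holds throughout \eqref{main}.

The matrices $\tan\theta\,I\mp S$ are congruent to the matrices $N_\pm$ in the proof of Theorem \ref{ThmH}(b), each of which has nullity $n/2$. Thus $S^2=\tan^2\theta\,I$.

(c) For symmetric $B\in\cS_n(\theta)$ write $\omega(B)=\kappa_2(R^{-1}L)$. This function is continuous. If $Y$ is real, nonsingular and upper triangular, the factors of $Y^{\top}BY$ are $Y^{\top}L$ and $Y^{\top}R$ up to the signs of their columns. Hence $\omega(Y^{\top}BY)=\omega(B)$.

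Let $B_*$ be the matrix of part (b). Let $V=(k^{j-1})_{j,k=1}^n$ and $\Delta=\diag(\delta,\delta^2,\ldots,\delta^n)$ with $\delta>0$, and put $B=(\Delta V)^{\top}B_*(\Delta V)$. For each $\Pi$, the leading minors of $V\Pi$ are nonzero Vandermonde determinants. So $V\Pi=L_\Pi U_\Pi$ with $L_\Pi$ unit lower triangular and $U_\Pi$ upper triangular, and
\[
\Delta V\Pi=(\Delta L_\Pi\Delta^{-1})(\Delta U_\Pi).
\]
The first factor tends to $I$ as $\delta\to0$, and the second is upper triangular. Therefore $\omega(\Pi^{\top}B\Pi)\to\omega(B_*)=K_n(\theta)$ for each of the finitely many $\Pi$.
\end{proof}

For odd $n\ge3$, bordering the examples of order $n-1$ by a diagonal entry $1$ shows that the worst case lies between $K_{n-1}(\theta)$ and $K_n(\theta)$, with or without symmetric pivoting. Thus \eqref{asym} describes the worst case for all $n$. We now return to the system \eqref{sys}.

\begin{cor}\label{CorW}
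Let $W$ and $T$ be real symmetric positive semidefinite with $W+T$ positive definite, and let $W+iT=LL^{\top}$. If $\alpha>0$ and $\rho_\alpha\le\tan\theta$, then
\[
\kappa_2(R_\alpha^{-1}L)\le K_n(\theta),\qquad \kappa_2(L)\le K_n(\theta)\sqrt{\kappa_2(\alpha W+T)} .
\]
For $\alpha=1$ one can always take $\theta=\pi/4$, and
\[
K_n(\pi/4)\sim\frac{\Gamma(1/4)}{\Gamma(3/4)}\sqrt{\frac n\pi}=1.669\ldots\sqrt n .
\]
If $n$ is even, $\alpha=1$ and $0<\theta\le\pi/4$, both bounds are attained by a pair with $W+T=I$. For $\theta<\pi/4$ this pair is positive definite.
\end{cor}
\begin{proof}
Apply Theorem \ref{ThmM} to $B=(\alpha-i)A$, whose factor is $\sqrt{\alpha-i}\,L$ up to the signs of the columns. For equality take $W=(I-S)/2$ and $T=(I+S)/2$, with $S$ from Theorem \ref{ThmM}(b). Then $(1-i)A=I+iS$.
\end{proof}

We add three remarks. First, for the extremal pair with $\theta<\pi/4$, the matrix $W^{-1}T$ has only the eigenvalues $\mu=\tan(\pi/4+\theta)$ and $1/\mu$. The TSCSP iteration matrix
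\[
(W+\alpha T)^{-1}(T-\alpha W)(\alpha W+T)^{-1}(W-\alpha T)
\]
then vanishes for $\alpha=\mu$. So this worst case for the complex factor is solved by one TSCSP iteration.

Second, for sparse matrices $n$ can be replaced in \eqref{main} by the number $m$ of levels of the elimination tree of $|B|+|B|^{\top}$. Indeed, for $j\ne k$ the entries $l_{jk}$ and $u_{kj}$ vanish unless $j$ is an ancestor of $k$ (see \cite{Liu}). This pattern is preserved by products and inverses. If we group the indices by decreasing depth, $G$ and $G^{-1}$ become block upper triangular with $m$ diagonal blocks, each of which is a diagonal matrix. Theorem \ref{ThmH}(a) then gives the bound $K_m(\theta)$.

Third, the theorem applies to all perturbations of the identity of norm less than one. If $\|B-I\|\le\delta<1$, then $B\in\cS_n(\theta)$ with $\theta=\arcsin\delta$, and so
\[
\kappa_2(L)\le K_n(\arcsin\delta)\sqrt{\frac{1+\delta}{1-\delta}} .
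\]
For even $n$, the matrix $\cos^2\theta\,(I+iS)$ obtained from Theorem \ref{ThmM}(b) is at distance $\delta$ from $I$ and has $\kappa_2(L)=K_n(\theta)$. For fixed $0<\delta<1$ the worst condition number is therefore of the exact order $n^{(2/\pi)\arcsin\delta}$.

Only a few singular values of $X$ can be very large or very small. The next theorem gives the sharp form of this statement.

\begin{thm}\label{ThmZ}
Let $B\in\cS_n(\theta)$, let $X$ be as in \eqref{XG}, and let $1\le p<\pi/(2\theta)$. Then, for either sign,
\[
\frac1n\sum_{j=1}^n s_j(X)^{\pm2p}\le\frac1{\cos p\theta}.
\]
The supremum of the left side over all $n$ and all complex symmetric $B\in\cS_n(\theta)$ equals $1/\cos p\theta$. For $p\ge\pi/(2\theta)$ this supremum is infinite.
\end{thm}
\begin{proof}
We use the following case of the main theorem of \cite{Hein}. For Hermitian matrices $P$ and $Q$ there is a positive measure $\mu$ on $\mathbb{R}^2$ such that, for all real $x,y$ and all $p>0$,
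\begin{equation}\label{hein}
\tr\,(xP+yQ)_+^p=p(p+1)\int(ax+by)_+^p\,d\mu(a,b),
\end{equation}
where $t_+=\max(t,0)$. We may assume that $\mu$ has no mass at the origin.

Take $P=\re G$ and $Q=\im G$. The choices $(x,y)=(-\tan\theta,\pm1)$ show that $\mu$ is carried by the sector $|b|\le a\tan\theta$. Hence
\[
\tr\,(P+yQ)^p=p(p+1)\int(a+by)^p\,d\mu
\]
for real $y$ with $|y|<\cot\theta$. With principal powers, both sides are analytic in the strip $|\re y|<\cot\theta$. For the right side this follows from $\int a^p\,d\mu<\infty$. So the identity holds at $y=i$.

The function $\cos p\varphi/\cos^p\varphi$ has derivative $-p\sin((p-1)\varphi)/\cos^{p+1}\varphi$, which is nonpositive on $[0,\theta]$. Thus $\re(a+ib)^p\ge a^p\cos p\theta/\cos^p\theta$ in the sector. Since the eigenvalues of $G$ have modulus one,
\[
n\ge\re\tr G^p\ge\frac{\cos p\theta}{\cos^p\theta}\,\tr\,(\re G)^p .
\]
The same holds for $G^{-1}$. The two inequalities now follow from \eqref{reduce} and the monotonicity of eigenvalues.

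For sharpness, let $0<s<1$ and $g_s(z)=\big((1+sz)/(1-sz)\big)^{2\theta/\pi}$. On the unit circle $|\arg g_s|<\theta$, so the Toeplitz matrix $g_s(J)$ belongs to $\cS_n(\theta)$. Also $g_s(z)g_s(-z)=1$. For the matrices given by Lemma \ref{LemS}, Szeg\H{o}'s eigenvalue distribution theorem (see \cite{BS}) yields
\[
\lim_{n\to\infty}\frac1n\sum_{j=1}^n s_j(X)^{\pm2p}=\frac1\pi\int_0^\pi\Big(\frac{\re g_s(e^{ix})}{\cos\theta}\Big)^{\mp p}dx .
\]
By Fatou's lemma, the lower limit of the right side as $s\to1$ is at least
\[
\frac1\pi\int_0^\pi\Big(\tan\frac x2\Big)^{\pm2p\theta/\pi}dx .
\]
This integral equals $1/\cos p\theta$ if $p\theta<\pi/2$, and it diverges otherwise.
\end{proof}

\section{Combining real Cholesky factors}\label{SEC5}

With a common ordering, all the factors $R_\alpha$ fit in the sparsity pattern of the symbolic factorization of $A$. A linear combination of them that is close to $L$ would give a direct solver for which only real matrices are factored. The next theorem shows how many terms are needed. Here $L$ is the factor of $W+iT$ whose diagonal entries have positive real part.

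\begin{thm}\label{ThmC}
There are absolute constants $C,c>0$ with the following properties.\\
(a) For every $k\ge1$ there are $\alpha_1,\ldots,\alpha_k>0$ and $c_1,\ldots,c_k\in\mathbb{C}$ such that, for all $n$ and all symmetric positive definite $W,T\in\mathbb{R}^{n\times n}$,
\[
\Big\|L^{-1}\sum_{j=1}^k c_jR_{\alpha_j}-I\Big\|\le Cn\Big(\frac34\Big)^k .
\]
(b) For every sufficiently large $n$ there are symmetric positive definite $W,T\in\mathbb{R}^{n\times n}$ with $W+T=I$ such that
\begin{equation}\label{half}
\Big\|L^{-1}\sum_{j=1}^k c_jR_{\alpha_j}-I\Big\|\le\frac12
\end{equation}
implies $k\ge c\log n$. This holds even if $\alpha_j>0$ and $c_j\in\mathbb{C}$ depend on $W$ and $T$.
\end{thm}
\begin{proof}
Below, $C$ and $c$ denote positive absolute constants which may change from line to line. Congruence with $R_1^{-1}$ does not change $L^{-1}R_\alpha$, so we may assume that $W+T=I$. Put $S=T-W$, and let $F(t)$ be the lower triangular factor in $I+tS=F(t)F(t)^{\top}$. Then
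\begin{equation}\label{Ft}
F(t)=\sqrt{1+t}\;R_{(1-t)/(1+t)}\quad(-1<t<1),\qquad F(i)=\sqrt{1-i}\;L .
\end{equation}

(a) Let $t(w)=2w/(1+w^2)$ for $|w|<1$. This map omits the real numbers of modulus at least one. The numerical range of $I+t(w)S$ lies in the segment from $1-t(w)$ to $1+t(w)$, which therefore avoids zero. So the pivots are analytic and nonzero, and $F(t(w))$ continues analytically to the unit disc. On the imaginary axis the pivots have positive real part. Hence the continuation takes the value $F(i)$ at $w_*=i(\sqrt2-1)$.

For $|w|\le0.9$ the segment lies in a fixed annulus $c\le|z|\le C$. Rotate it so that its point nearest to the origin is positive. Then Theorem \ref{ThmM}(a) applies with a fixed angle less than $\pi/2$, and \eqref{asym} gives $\|F(t(w))^{\pm1}\|\le C\sqrt n$.

Now interpolate $F(t(w))$ by a polynomial in $w$ at $k$ distinct nodes $w_j\in[-\frac14,\frac14]$, and evaluate it at $w_*$. By \eqref{Ft}, the result is a combination of $k$ factors $R_{\alpha_j}$ whose coefficients depend only on the nodes. We have $|w_*-w_j|\le0.484$, while $|w-w_j|\ge0.65$ on $|w|=0.9$. Hermite's remainder formula bounds the error by $C\sqrt n\,(3/4)^k$. Multiplication by $F(i)^{-1}$ proves (a).

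(b) Let $\theta_0=\arctan\frac12$ and $\theta_1=\arctan\frac14$. Let $S_1$ be the matrix of Theorem \ref{ThmM}(b) for the angle $\theta_0$ and the order $2\lfloor n/4\rfloor$. Let $S_2$ be the diagonal matrix of order $n-2\lfloor n/4\rfloor$ with equally spaced entries from $-\frac12$ to $\frac12$. Put $S=S_1\oplus S_2$, $W=(I-S)/2$ and $T=(I+S)/2$, so that $F=F_1\oplus F_2$.

Suppose that \eqref{half} holds, where we may take the $\alpha_j$ distinct. By \eqref{Ft} there is a functional $\ell(f)=\sum_{j=1}^k b_jf(t_j)$, with distinct $t_j\in(-1,1)$, such that
\begin{equation}\label{half2}
\|F(i)^{-1}\ell(F)-I\|\le\tfrac12 .
\end{equation}
Put $\nu=\max_{0\le q<k}|\ell(t^q)|$, which is positive because $\ell\ne0$. Let $\mathcal{U}$ be the rectangle $|\re t|\le\frac32$, $|\im t|\le\frac18$. If $f$ is a scalar or matrix function analytic near $\mathcal{U}$, Newton's formula gives
\[
\ell(f)=\sum_{q=0}^{k-1}f[t_1,\ldots,t_{q+1}]\;\ell\Big(\prod_{j=1}^q(t-t_j)\Big).
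\]
The last factor has modulus at most $2^q\nu$. By Cauchy's formula, the divided difference has norm at most $C8^q\max_{\mathcal{U}}\|f\|$. Hence
\begin{equation}\label{newton}
\|\ell(f)\|\le C^k\nu\max_{\mathcal{U}}\|f\| .
\end{equation}

We first bound $\nu$ by means of the block $S_2$. Let $\Phi(\xi)=\ell(\sqrt{1+\xi t}\,)$. By \eqref{newton}, $|\Phi|\le C^k\nu$ for $|\xi|\le0.6$, and so $|\Phi'|\le C^k\nu$ on $[-\frac12,\frac12]$. By \eqref{half2}, $|\Phi|\le2$ at the diagonal entries of $S_2$. Therefore $|\Phi|\le2+C^k\nu/n$ on $[-\frac12,\frac12]$. The two-constants theorem, applied in each half of the disc $|\xi|<\frac12$, gives an absolute $\gamma\in(0,1)$ such that
\[
|\Phi(\xi)|\le(2+C^k\nu/n)^{\gamma}(C^k\nu)^{1-\gamma},\qquad|\xi|\le\tfrac14 .
\]
The Taylor coefficients of $\Phi$ are $\binom{1/2}{q}\ell(t^q)$, and $|\binom{1/2}{q}|\ge4^{-q}$. By Cauchy's estimates, $\nu$ is at most $16^k$ times the last bound. This rearranges to $\nu\le C^k(1+\nu/n)$. So either $n\le2C^k$, and we are done, or $\nu\le2C^k$.

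In the second case we use the block $S_1$. For $t\in\mathcal{U}$ we have
\[
\tfrac14I\preceq\re(I+tS_1)\preceq\tfrac74I,\qquad\|\im(I+tS_1)\|\le\tfrac1{16}.
\]
Theorem \ref{ThmM}(a) with the angle $\theta_1$ gives $\|F_1(t)\|\le Cn^{\theta_1/\pi}$. Theorem \ref{ThmM}(b) gives $\|F_1(i)\|\ge cn^{\theta_0/\pi}$. By \eqref{half2} and \eqref{newton},
\[
cn^{\theta_0/\pi}\le\tfrac12\|F_1(i)\|\le\|\ell(F_1)\|\le C^kn^{\theta_1/\pi}.
\]
Since $\theta_1<\theta_0$, it follows that $k\ge c\log n$.
\end{proof}

In part (a) we have $\alpha_j=((1-w_j)/(1+w_j))^2$. Nodes symmetric about zero thus give reciprocal pairs of parameters, as in the TSCSP method. The theorem is a statement in exact arithmetic, and we make no claim about the numerical stability of the extrapolation.

\section{Examples}\label{SEC6}

The values in this section are obtained from the formulas above.

\begin{example}\rm
Let
\[
W=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad T=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}.
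\]
Then $W+T=I$ and
\[
(1-i)A=\begin{pmatrix}1&i\\ i&1\end{pmatrix}
=\begin{pmatrix}1&0\\ i&\sqrt2\end{pmatrix}\begin{pmatrix}1&i\\0&\sqrt2\end{pmatrix}.
\]
The squared singular values of the factor are $2\pm\sqrt2$, so $\kappa_2(L)=1+\sqrt2=K_2(\pi/4)$. For $n=4$ we have
\[
K_4(\pi/4)=\frac{1+\sqrt2\sin(\pi/8)}{1-\sqrt2\sin(\pi/8)}\approx3.359,
\]
while the right side of \eqref{asym} is about $3.339$. For every even $n$, the extremal $W$ and $T$ for $\theta=\pi/4$ are complementary orthogonal projectors. The matrix $A$ is then unitary, although $\kappa_2(L)$ is of the order of $\sqrt n$.
\end{example}

\begin{example}\rm (See \cite{MHSS,TSCSP})
Let $M$ be the five-point matrix of the negative Dirichlet Laplacian on a square grid with $n$ unknowns, let $\tau>0$, and take
\[
W=M+\frac{3-\sqrt3}{\tau}I,\qquad T=M+\frac{3+\sqrt3}{\tau}I .
\]
The eigenvalues of $W^{-1}T$ lie between $\tan(\pi/4)=1$ and $\tan(5\pi/12)=2+\sqrt3$. Hence $\rho_\alpha\le\tan(\pi/12)$ for $\alpha=1/\sqrt3$. In every ordering,
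\[
\kappa_2(R_\alpha^{-1}L)\le K_n(\pi/12)=O(n^{1/6}).
\]
For $n=1024^2$, the largest size used in \cite{TSCSP}, this bound is about $11.6$. The Frobenius norm estimate, which is the case $p=1$ of Theorem \ref{ThmZ}, gives $n/\cos(\pi/12)>10^6$. With a nested dissection ordering the elimination tree has $O(\sqrt n)$ levels, and the bound improves to $O(n^{1/12})$.
\end{example}

\section{Conclusion}\label{SEC7}

The matrices $W+iT$ and $\alpha W+T$ are equivalent uniformly in $n$, but their Cholesky factors are not. For matrices with positive definite Hermitian part and sector half-angle $\theta$, the worst relative condition number of the factors is exactly $K_n(\theta)$ when $n$ is even, and it grows like $n^{2\theta/\pi}$. It is attained by a complex symmetric matrix and is not lowered by symmetric pivoting. As a consequence, no fixed number of real factors can approximate the complex one by a linear combination in all dimensions, while $O(\log n)$ of them can. For odd $n$ we have only located the worst case between $K_{n-1}(\theta)$ and $K_n(\theta)$. We have also not shown that the elimination tree bound is sharp for any particular grid.

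\end{document}
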